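# SOFT Q-FILTERING: THE EXACT MINIMAX TRADE-OFF BETWEEN SUCCESS AND PRESERVATION WITH A LEARNED Q-FUNCTION

Claude

*Autonomous unpublished manuscript*

## Abstract

A decoding-time intervention should make a language model succeed more often, and should leave alone the generations that would have succeeded anyway. Q-filtered decoding (QFD) pursues both aims by thresholding each token's probability of leading to success. Its optimality theorem assumes that these probabilities are known, and concerns a lower bound on the success probability. We treat a learned Q-function and the success probability itself. We assume only that the estimate has excess cross-entropy at most $\varepsilon$ per base-model generation. For every $\varepsilon>0$ and every weight, we determine exactly the minimax weighted sum of the failure probability and the drop rate among one-pass decoders. Whenever intervening helps, a soft threshold whose level moves with the prefix attains this value. For a prompt with base success probability $p$, the smallest failure probability that can be guaranteed at drop rate $\alpha$ is asymptotic to $\varepsilon/\log(1+\alpha p/(1-p))$ as $\varepsilon\to0$. In contrast, QFD with any fixed threshold can be less successful than the base model at arbitrarily small $\varepsilon$.

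## 1 Introduction

Trained language models still give wrong or unsafe responses, and a verifier can often label these after the fact. From such labels one can learn the *Q-function*: the probability of eventual success after a given next token, when the base model writes the rest. FUDGE and controlled decoding reweight the next-token distribution by an estimate of this kind (Yang & Klein, 2021; Mudgal et al., 2023).

Reweighting also changes responses that needed no repair. Value-filtered decoding (Einbinder et al., 2026) and QFD (Anonymous, 2026; see also Davidov et al., 2026) therefore remove only tokens whose value is below a threshold. The cost is measured by the *drop rate*, the probability of rejecting a successful base generation. The main result on QFD, Theorem 4.2 of Anonymous (2026), says that thresholding maximizes a certain lower bound on the success probability, given the type-I error at every state. Their Theorem 4.3 bounds the drop rate.

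Both theorems use the exact Q-function. For an estimate, that paper bounds the change in the policy at a single state, and lists the absence of guarantees for whole generations as a limitation. With the exact Q-function, however, every positive threshold already succeeds with probability one on every solvable prompt (Proposition 3.3). It is estimation error that puts success and preservation in conflict.

### Our contribution

We replace the exact Q-function by an arbitrary estimate, the lower bound by the true success probability, and the statewise type-I errors by the drop rate. Section 3 states the resulting minimax problem and shows that QFD does not solve it.

Section 4 introduces *soft Q-filtering*. Theorem 4.2 bounds its failure probability and drop rate jointly by the excess cross-entropy of the estimate. It needs no assumption of coverage, calibration or Bellman consistency. Theorem 4.3, our main result, shows that this bound gives the exact minimax risk. Theorem 4.4 bounds the two quantities separately. At zero error it gives success with probability one on solvable prompts, together with QFD's drop-rate bound.

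Section 5 derives the sharp price of a drop-rate budget, and the exact error level beyond which no one-pass decoder can guarantee an improvement on the base model. Appendix A discusses further related work.

## 2 Notations

A prompt $X$ has a finitely supported distribution $\mathcal D$. The base policy $\pi$ draws a token $Y_t$ from a finite vocabulary at the state $S_t=(X,Y_{1:t-1})$. It stops at a time $T\le T_{\max}$, on a terminal token or at the length limit. The *candidates* at a state are the tokens of positive base probability. The reward is $R=r(X,Y_{1:T})\in\{0,1\}$. Expectations are under $\pi$ unless stated otherwise.

We write
$$Q(S_t,y):=P_\pi(R=1\mid S_t,Y_t=y),\qquad V_t:=P_\pi(R=1\mid X,Y_{1:t}).$$
Thus $(V_t)$ is a martingale with $V_t=Q(S_t,Y_t)$ for $t\ge1$ and $V_T=R$. Put $p(X):=V_0$ and $p:=\mathbb E\,p(X)$, and assume $0<p<1$.

Logarithms are natural. The binary entropy is $H$, the odds are $o(a):=a/(1-a)$, and
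$$\mathrm{kl}(v,a):=v\log\frac va+(1-v)\log\frac{1-v}{1-a},\qquad \mathrm{kl}_-(v,a):=\begin{cases}\mathrm{kl}(v,a),&v<a,\\0,&v\ge a.\end{cases}$$

An estimate $\widehat Q$ assigns a number in $[0,1]$ to each candidate at each state. Its *excess loss* is
$$\mathcal E:=\mathbb E\sum_{t=1}^T\mathrm{kl}\big(Q(S_t,Y_t),\widehat Q(S_t,Y_t)\big).$$
This is the expected cross-entropy of $\widehat Q$ against the label $R$, summed over a base generation, minus that of $Q$.

## 3 Problem setup

An intervention is a policy $\mu$ supported on the candidates. We take the following notions from Anonymous (2026).

**Definition 3.1 (Removed fraction and drop rate).** *The removed fraction $\varphi_\mu$ is defined by*
$$1-\varphi_\mu(y\mid S_t):=\frac{\mu(y\mid S_t)/\pi(y\mid S_t)}{\max_{y'}\mu(y'\mid S_t)/\pi(y'\mid S_t)},$$
*where $y'$ ranges over the candidates. With $K_t:=\prod_{i\le t}(1-\varphi_\mu(Y_i\mid S_i))$, the drop rate is $\mathrm{DR}(\mu):=\mathbb E[1-K_T\mid R=1]$.*

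The likelihood ratio $L_t:=\prod_{i\le t}\mu(Y_i\mid S_i)/\pi(Y_i\mid S_i)$ is a martingale of mean one, and vanishes exactly when $K_t$ does. Writing $\mathrm{FR}(\mu):=P_\mu(R=0)$ for the failure rate, we have
$$\mathrm{FR}(\mu)=\mathbb E[L_T(1-R)],\qquad p\,\mathrm{DR}(\mu)=\mathbb E[(1-K_T)R].\tag{1}$$

Fix $\mathcal D$, the function $p(\cdot)$, and a vocabulary with at least two nonterminal tokens. Let $\mathcal I(\varepsilon)$ be the class of *instances* $(T_{\max},\pi,r,\widehat Q)$ with base success probabilities $p(\cdot)$ and $\mathcal E\le\varepsilon$.

**Definition 3.2 (One-pass decoder).** *A one-pass decoder assigns an intervention $\mu$ to each instance, so that $\mu(\cdot\mid S_t)$ is a function of $S_t$, $T_{\max}$, and the vectors $\pi(\cdot\mid S_i)$ and $\widehat Q(S_i,\cdot)$ for $i\le t$.*

The function may be designed with knowledge of $\mathcal D$, $p(\cdot)$ and $\varepsilon$. QFD and every reweighting of the candidates by their estimates are one-pass decoders.

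We charge one unit for a failure and $\lambda\ge0$ units for a dropped success. The minimax risk is
$$\mathsf M(\varepsilon,\lambda):=\inf_{\text{one-pass }\mu}\ \sup_{\mathcal I(\varepsilon)}\ \big\{\mathrm{FR}(\mu)+\lambda p\,\mathrm{DR}(\mu)\big\}.$$
The base policy has risk $1-p$. QFD with threshold $c$ keeps the candidates with $\widehat Q(S_t,y)\ge\min\{c,\max_{y'}\widehat Q(S_t,y')\}$ and renormalizes. Its worst-case risk is larger than the base policy's.

**Proposition 3.3 (Fixed hard thresholds).** *Let $c\in(0,1]$.*

1. *If $\widehat Q=Q$, then QFD succeeds with probability one on every prompt with $p(X)>0$.*
2. *For a single prompt and every $\varepsilon>0$, there is an instance in $\mathcal I(\varepsilon)$ on which QFD fails with probability $(1-p)/(1-\min\{c,p\})>1-p$.*

The proof is in Appendix B. In the second part, repeated renormalization drives QFD to a prefix so rare under $\pi$ that a wrong estimate there costs almost no loss.

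## 4 Soft Q-filtering

The decoder visits a prefix $L_t$ times as often as the base policy does, so it should demand more of the estimates when $L_t$ is large. When $K_t$ is small, there is little left to preserve. Our decoder tracks both quantities. For $w,k\ge0$, put
$$u(w):=1-e^{-w},\qquad c(w,k):=u(w)e^{-k}.$$
For $k>0$ and a level $\ell\in(0,e^{-k})$, give an estimate $q$ the weight
$$\psi(q;\ell,k):=\log\Big(1+\frac{1-\ell}{e^{-k}-\ell}\;o\big(\min\{q,\ell\}\big)\Big).$$

**Definition 4.1 (Soft Q-filtering).** *Given $w,k>0$, the policy $\mu_{w,k}$ maintains $w_t:=wL_t$ and $k_t:=kK_t$. At $S_t$, it finds the level $\ell_t$ for which*
$$\mu_{w,k}(y\mid S_t):=\pi(y\mid S_t)\,\frac{\psi\big(\widehat Q(S_t,y);\ell_t,k_{t-1}\big)}{w_{t-1}}\tag{2}$$
*sums to one over the candidates. If $w_{t-1}=0$, or if all estimates at $S_t$ are zero, it follows $\pi$ instead.*

For $q>0$, the weight increases continuously and strictly from $0$ to $\infty$ as $\ell$ runs through $(0,e^{-k})$. Hence $\ell_t$ exists and is unique. Finding it requires solving one scalar equation, with no further calls to the model.

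Candidates at or above the level have removed fraction zero, and lower estimates receive smaller weights. If every estimate is at least $c(w_{t-1},k_{t-1})$, then this number is the level and the decoder samples from $\pi$. We therefore call $c(w,k)$ the *initial threshold*.

The guarantees involve one function. With $u=u(w)$ and $c=c(w,k)$, let
$$B(v;w,k):=(1-v)\log\frac{1-c}{1-u}+\mathrm{kl}_-(v,c).\tag{3}$$

**Theorem 4.2 (Joint guarantee).** *For every instance and all $w,k>0$,*
$$w\,\mathrm{FR}(\mu_{w,k})+kp\,\mathrm{DR}(\mu_{w,k})\ \le\ \mathcal E+\mathbb E\,B(p(X);w,k).$$

The proof is in Appendix C.2. Although failure is measured under the intervention, the loss is measured only under the base policy. Taking $k=\lambda w$ and optimizing over $w$ bounds the minimax risk, and no one-pass decoder does better.

**Theorem 4.3 (Optimal decoders are soft Q-filters).** *For every $\varepsilon>0$ and $\lambda\ge0$,*
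$$\boxed{\ \mathsf M(\varepsilon,\lambda)=\inf_{w>0}\frac{\varepsilon+\mathbb E\,B(p(X);w,\lambda w)}{w}.\ }\tag{4}$$
*For $\lambda>0$, either the infimum is attained at some $w$ and $\mu_{w,\lambda w}$ is minimax optimal, or it equals $1-p$ and $\pi$ is minimax optimal.*

The proof is in Appendix C.3. The optimal decoder uses the same parameters on every prompt, while the lower bound also covers decoders that are told $p(X)$. The hard instances have at most two candidates per state, so small candidate sets do not lower the minimax risk.

Finally, each of the two goals has its own guarantee.

**Theorem 4.4 (Success and preservation).** *Let $w,k>0$, $u=u(w)$ and $c=c(w,k)$. On every instance,*
$$\mathrm{FR}(\mu_{w,k})\le\frac{\mathcal E+\mathbb E\,\mathrm{kl}_-(p(X),u)+kp}{w},\qquad \mathrm{DR}(\mu_{w,k})\le\frac{\big(\sqrt{c(1-p)}+\sqrt{\mathcal E}\big)^2}{(1-c)\,p}.$$
*If $\mathcal E=0$, then $\mu_{w,k}$ succeeds with probability one on every prompt with $p(X)>0$.*

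The proof is in Appendix C.4. At $\mathcal E=0$ the second bound is $\frac{c}{1-c}\frac{1-p}{p}$, the bound proved for QFD in Theorem 4.3 of Anonymous (2026). Since $K_T\le\min\{1,L_T\}$, the maximal coupling retention rate $\mathbb E[\min\{1,L_T\}\mid R=1]$ of Davidov et al. (2026) is at least $1-\mathrm{DR}$. Our guarantees therefore apply to that measure too.

## 5 The price of estimating the Q-function

A user may prefer to fix a drop-rate budget $\alpha$. Let $\mathsf F(\varepsilon,\alpha)$ be the infimum of $\sup_{\mathcal I(\varepsilon)}\mathrm{FR}$ over one-pass decoders with $\mathrm{DR}\le\alpha$ throughout $\mathcal I(\varepsilon)$.

**Corollary 5.1 (A drop-rate budget).** *Let $\alpha\in(0,1]$. Suppose that $p(X)\ge\alpha p/(1-p+\alpha p)$ for every prompt, which always holds for a single prompt. Then*
$$\lim_{\varepsilon\to0}\frac{\mathsf F(\varepsilon,\alpha)}{\varepsilon}=\frac1{\log\big(1+\frac{\alpha p}{1-p}\big)},$$
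*and soft Q-filtering attains this limit.*

For a fixed $\varepsilon>0$, Theorem 4.3 answers the same question within a factor of two. Suppose some one-pass decoder guarantees $\mathrm{FR}\le f$ and $\mathrm{DR}\le\alpha$, with $f,\alpha>0$. Then the optimal decoder for $\lambda=f/(p\alpha)$ guarantees $\mathrm{FR}/f+\mathrm{DR}/\alpha\le2$.

The theorem also tells us how accurate an estimate must be to be worth using.

**Corollary 5.2 (When intervening helps).** *Let $\varepsilon,\lambda>0$ and $c_\lambda:=\lambda^\lambda/(1+\lambda)^{1+\lambda}$. Then $\mathsf M(\varepsilon,\lambda)<1-p$ if and only if*
$$\varepsilon<(1-p)\log\frac1{1-c_\lambda}-\mathbb E\,\mathrm{kl}_-(p(X),c_\lambda).$$

For example, if $\lambda=1$ and every prompt has $p(X)\ge1/4$, the critical loss is $(1-p)\log(4/3)$. Both corollaries are proved in Appendix D.

## 6 Discussion

With a learned Q-function, the optimal decoder keeps the central feature of QFD: it removes nothing from tokens above a threshold. It differs in tapering the weights below the threshold, and in moving the threshold according to its earlier interventions. These changes give the exact minimax risk at every error level.

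The results have several limitations.

- The loss $\mathcal E$ is summed over tokens, so it can be large for long generations. Corollary 5.2 shows that a guaranteed improvement then requires further assumptions.
- The lower bound uses long generations, and the minimax risk at a fixed $T_{\max}$ may be smaller. It does not cover lookahead, backtracking or the maximal coupling retention rate.
- The problem with a hard drop-rate budget is solved sharply only as $\varepsilon\to0$.
- The best $w$ depends on $\varepsilon$ and on the distribution of $p(X)$, although Theorems 4.2 and 4.4 hold for any parameters. We have not evaluated the decoder on language models.

## References

Anonymous. Filtering low-Q tokens: Improving success rates while preserving base-model successes. Submitted to ICLR 2027, 2026.

D. L. Burkholder. Boundary value problems and sharp inequalities for martingale transforms. *Annals of Probability*, 12(3):647–702, 1984.

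H. Davidov, B.-S. Einbinder, Y. Gal, Y. Romano, Y. W. Teh, and P. Rebeschini. Q-filtered decoding: Tuning LLMs while retaining their strengths. arXiv:2612.11172, 2026.

L. E. Dubins and L. J. Savage. *How to Gamble If You Must*. McGraw-Hill, 1965.

B.-S. Einbinder, H. Davidov, Y. W. Teh, Y. Gal, and Y. Romano. Selective safety steering via value-filtered decoding. arXiv:2605.14746, 2026.

D. J. Foster, A. Rakhlin, and K. Sridharan. Online learning: Sufficient statistics and the Burkholder method. In *Conference on Learning Theory*, 2018.

N. Golowich, F. Chen, D. Rohatgi, R. Singhal, C. Domingo-Enrich, D. J. Foster, and A. Krishnamurthy. Reject, resample, repeat: Understanding parallel reasoning in language model inference. arXiv:2603.07887, 2026.

A. Huang, A. Block, Q. Liu, N. Jiang, A. Krishnamurthy, and D. J. Foster. Is best-of-N the best of them? Coverage, scaling, and optimality in inference-time alignment. In *International Conference on Machine Learning*, 2025.

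S. Mudgal et al. Controlled decoding from language models. arXiv:2310.17022, 2023.

D. Rohatgi, A. Shetty, D. Saless, Y. Li, A. Moitra, A. Risteski, and D. J. Foster. Taming imperfect process verifiers: A sampling perspective on backtracking. arXiv:2510.03149, 2025.

S. Sahu, A. Banerjee, and Y. Wu. Provably reliable classifier guidance via cross-entropy control. arXiv:2601.21200, 2026.

K. Yang and D. Klein. FUDGE: Controlled text generation with future discriminators. In *NAACL*, 2021.

Y. Zhu and Y. Lu. On the power of (approximate) reward models for inference-time scaling. arXiv:2602.01381, 2026.

## A Related work

The closest work is on selective filtering. Einbinder et al. (2026) proposed thresholding the value and bounding the rate of unnecessary interventions. Anonymous (2026) introduced removed fractions, the drop rate and the Neyman–Pearson derivation of QFD. Davidov et al. (2026) state the same optimality theorem and study retention under couplings. Their lower bounds on success and retention also require the exact Q-function.

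A second line of work studies sampling from a reward-tilted distribution with an imperfect value function. Rohatgi et al. (2025) show that token-level guidance can amplify errors, and counter this by backtracking. Zhu & Lu (2026) bound the total variation error of one-pass guidance by $2T\epsilon$ under a uniform multiplicative Bellman error $\epsilon$. Golowich et al. (2026) analyze particle filters under average-case errors, and prove a lower bound for methods without lookahead. Sahu et al. (2026) relate diffusion guidance error to a classifier's cross-entropy. These results concern sampling accuracy. We know of no earlier exact minimax result for failure and drop rate.

Several of our tools are borrowed. Proving a sharp inequality through an extremal potential is Burkholder's method (Burkholder, 1984), which Foster et al. (2018) use to design online algorithms. Distrusting an estimate where the likelihood ratio is large is a form of pessimism, as in Huang et al. (2025). The walk in Lemma C.5 is bold play (Dubins & Savage, 1965). The supermartingale argument in Appendix C.4 is modeled on the use of Ville's inequality for QFD.

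## B Proofs for Section 3

In all our constructions, a branch whose reward is determined is padded to length $T_{\max}$ by single-candidate steps with exact estimates.

*Proof of Proposition 3.3.* At a state of positive value, some candidate has $Q>0$. The effective threshold is then positive, so QFD emits a token with $Q>0$. By induction $R=V_T>0$, which proves part 1.

For part 2, let $v:=\min\{c,p\}$. If $v<p$, begin with two exactly estimated tokens of values $v$ and $1$, the first having probability $(1-p)/(1-v)$. Since $v=c$, QFD keeps both. If $v=p$, omit this step.

From the state of value $v$, take $n$ steps with two equally likely tokens $\mathsf a,\mathsf b$. Both have $Q=v$, and their estimates are $v$ and $v-\gamma$, where $0<\gamma<v$. QFD emits $\mathsf a^n$.

The last step offers a successful token with probability $v$ and a failing token with probability $1-v$. Their estimates are exact except after $\mathsf a^n$, where they are $v/2$ and $v$, respectively. QFD emits the failing token, so its failure probability is as claimed. Moreover,
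$$\mathcal E\le n\,\mathrm{kl}(v,v-\gamma)+2^{-n}\Big(v\log\frac2v+(1-v)\log\frac1{1-v}\Big).$$
Choose $n$ large and then $\gamma$ small. ∎

## C Proofs for Section 4

We repeatedly use the identity
$$\mathrm{kl}(v,a')-\mathrm{kl}(v,a)=-v\log\frac{o(a')}{o(a)}+\log\frac{1-a}{1-a'},\qquad a,a'\in(0,1).\tag{5}$$
For any intervention and any $w>0$, $k\ge0$, put $w_t=wL_t$, $k_t=kK_t$ and
$$\Phi_t:=(k-k_t)V_t+B(V_t;w_t,k_t).\tag{6}$$
Both directions of Theorem 4.3 follow by tracking $\Phi_t$.

### C.1 The potential

**Lemma C.1 (Properties of $B$).** *Let $w,k\ge0$, $u=u(w)$ and $c=c(w,k)$.*

*(a) $B$ is convex in $v$. Also $B(0;w,k)=w$, $B(1;w,k)=0$, $B(v;0,k)=0$ and $B(v;w,0)=\mathrm{kl}_-(v,u)$.*

*(b) For $w>0$,*
$$\begin{aligned}B(v;w,k)&=kv+\mathrm{kl}(v,u)-\mathrm{kl}(v,c)+\mathrm{kl}_-(v,c)\\&=kv+\mathrm{kl}(v,u)-\inf_{0<a\le c}\mathrm{kl}(v,a).\end{aligned}\tag{7}$$
*For all $w\ge0$, the function $B-kv$ is nonincreasing in $k$. In particular, $B\le kv+\mathrm{kl}_-(v,u)$.*

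*(c) $B$ is convex in $w\in[0,\infty)$. For $w>0$ it is differentiable in $w$, and $w\,\partial_wB$ is $(1+w)$-Lipschitz in $v$.*

*Proof.* Part (a) follows from (3) and the convexity of $\mathrm{kl}_-(\cdot,c)$.

The first line of (7) is (5) with $(a',a)=(u,c)$. The infimum in the second line is $\mathrm{kl}(v,c)$ if $v>c$ and zero otherwise, which proves that line. Raising $k$ lowers $c$ and so cannot lower the infimum. The monotonicity is immediate for $w=0$. Comparing with $k=0$ completes (b).

For (c), note that
$$\beta(w,k):=\log\frac{1-c}{1-u}=\log\big(1+(e^w-1)(1-e^{-k})\big).\tag{8}$$
We have $B=kv+\mathrm{kl}(v,u)$ for $v\le c$, and $B=(1-v)\beta$ for $v\ge c$. Therefore
$$\partial_wB=\begin{cases}1-v/u,&v\le c,\\[2pt](1-v)\dfrac{1-e^{-k}}{1-c},&v\ge c.\end{cases}$$
The two expressions agree at $v=c$, and both are nondecreasing in $w$. Together with continuity at $w=0$, this gives convexity. Since $c<e^{-k}$, their slopes in $v$ are at most $1/u$ in absolute value. Finally, $w/u\le1+w$ because $1+w\le e^w$. ∎

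### C.2 Proof of Theorem 4.2

In the next two lemmas, fix a state $S_t$ and consider soft Q-filtering. Write $(V,w,k)$ for $(V_{t-1},w_{t-1},k_{t-1})$. Write $Q,\widehat Q,w',k'$ for $Q(S_t,Y_t),\widehat Q(S_t,Y_t),w_t,k_t$. Expectations are over $Y_t\sim\pi(\cdot\mid S_t)$, so $\mathbb EQ=V$ and $\mathbb Ew'=w$. Let $u=u(w)$, $c=c(w,k)$ and $u'=u(w')$.

Call the state *regular* if rule (2) applies. At a regular state, put
$$\ell:=\ell_t,\qquad m:=\min\{\widehat Q,\ell\},\qquad e^\theta:=\frac{1-\ell}{e^{-k}-\ell}=\frac{o(\ell e^k)}{o(\ell)}>1.$$
Then $w'=\psi(\widehat Q;\ell,k)$, which is equivalent to
$$o(u')=e^{w'}-1=e^\theta o(m).\tag{9}$$

**Lemma C.2 (The level).** *At a regular state:*

*(a) if $\widehat Q\ge\ell$, then $k'=k$ and $c(w',k')=\ell$;*

*(b) $\ell\ge c$ and $e^\theta\ge o(u)/o(c)$;*

*(c) $\mathbb Em\le c$.*

*Proof.* By (9), $u'\le\ell e^k$, with equality when $\widehat Q\ge\ell$. Such a token has the largest weight, so its removed fraction is zero. This proves (a).

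Averaging $w'\le-\log(1-\ell e^k)$ gives $u\le\ell e^k$, that is, $\ell\ge c$. The map $\ell\mapsto(1-\ell)/(e^{-k}-\ell)$ is increasing and equals $o(u)/o(c)$ at $c$. This proves (b).

For $m>0$, the ratio $u'/m=e^\theta/(1+(e^\theta-1)m)$ decreases in $m$ and equals $e^k$ at $m=\ell$. Hence $m\le e^{-k}u'$ for every token. Concavity of $u(\cdot)$ gives $\mathbb Eu'\le u$, which proves (c). ∎

**Lemma C.3 (One-step inequality).** *At every state,*
$$\mathbb E\big[(k-k')Q+B(Q;w',k')\big]\le B(V;w,k)+\mathbb E\,\mathrm{kl}(Q,\widehat Q).$$

*Proof.* We may assume that the right side is finite, so that $\widehat Q=0$ implies $Q=0$. If $w=0$, then $k=0$ and the left side is zero. If all estimates vanish, then $Q=V=0$ and both sides equal $w$.

Now let the state be regular, and define
$$g(x):=\log\big(1-e^{-\theta}+e^{x-\theta}\big).$$
This function is convex because $\theta>0$. By (9), $g(w')=-\log(1-m)$. We claim that every token satisfies
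$$(k-k')Q+B(Q;w',k')\le(k-\theta)Q+w'-g(w')+\mathrm{kl}(Q,\widehat Q).\tag{10}$$

If $\widehat Q=0$, then $Q=w'=0$ and both sides vanish. Otherwise, by (5) and (9), the right side equals
$$kQ+\mathrm{kl}(Q,u')-\mathrm{kl}(Q,m)+\mathrm{kl}(Q,\widehat Q).$$
If $0<\widehat Q<\ell$, this is $kQ+\mathrm{kl}(Q,u')$, and (10) follows from Lemma C.1(b). If $\widehat Q\ge\ell$, then $m=\ell$. By Lemma C.2(a) and (7), the left side is then
$$kQ+\mathrm{kl}(Q,u')-\mathrm{kl}(Q,\ell)+\mathrm{kl}_-(Q,\ell).$$
Since $\widehat Q\ge\ell$ implies $\mathrm{kl}_-(Q,\ell)\le\mathrm{kl}(Q,\widehat Q)$, the claim follows.

Define $a\in(0,1)$ by $o(a)=e^{-\theta}o(u)$. Then $g(w)=-\log(1-a)$, and $a\le c$ by Lemma C.2(b). Applying Jensen's inequality, (5) and (7) in turn,
$$\begin{aligned}\mathbb E\big[(k-\theta)Q+w'-g(w')\big]&\le(k-\theta)V+w-g(w)\\&=kV+\mathrm{kl}(V,u)-\mathrm{kl}(V,a)\\&\le B(V;w,k).\end{aligned}$$
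Averaging (10) completes the proof. ∎

*Proof of Theorem 4.2.* Let $w,k$ again denote the initial parameters. Since $(V_t)$ is a martingale, Lemma C.3 gives
$$\mathbb E[\Phi_t\mid S_t]\le\Phi_{t-1}+\mathbb E\big[\mathrm{kl}\big(Q(S_t,Y_t),\widehat Q(S_t,Y_t)\big)\mid S_t\big]$$
for $t\le T$. Summing up to the bounded stopping time $T$ yields $\mathbb E\Phi_T\le\mathbb E\Phi_0+\mathcal E$. Here $\Phi_0=B(p(X);w,k)$, while Lemma C.1(a) gives
$$\Phi_T=k(1-K_T)R+wL_T(1-R).$$
Now apply (1). ∎

### C.3 Proof of Theorem 4.3

Fix a one-pass decoder, $\varepsilon>0$, $\lambda\ge0$ and $0<\delta<\min\{1,1/\varepsilon\}$. We build a hard instance from the root, assigning each prefix a value. These values will form a $\pi$-martingale ending in the reward, so they are the true values $V_t$. By Definition 3.2, the decoder's choice at a state is fixed once we specify $T_{\max}$ and the probabilities and estimates up to that state. Later parts of the construction may therefore depend on this choice.

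**The visible phase.** Let $\eta:=\varepsilon\delta^4/4$. Starting from $V_0=p(X)$, each step offers two equally likely tokens, with values
$$V_{t-1}\pm\Delta_t,\qquad\Delta_t:=\min\{\eta,V_{t-1},1-V_{t-1}\}.$$
Their estimates are exact. From any value, $\lceil1/\eta\rceil$ consecutive steps toward the nearer endpoint reach $\{0,1\}$, so this walk is absorbed almost surely.

Choose $n$ such that the walk is unabsorbed at time $n$ with probability at most $\delta$. Choose $N$ with $2^{-N}\le\delta$, and set $T_{\max}:=n+N+1$. End the phase at
$$\tau:=\min\{t\ge0:\ V_t\in\{0,1\}\ \text{ or }\ K_t\le\delta\ \text{ or }\ L_t\ge1/\delta\ \text{ or }\ t=n\}.$$
This phase does not depend on a parameter $w$. Its steps are so small that the decoder cannot reduce the expected potential appreciably before it ends.

**Lemma C.4 (Visible phase).** *For every $w\in(0,1/\delta]$ and $k\ge0$,*
$$\mathbb E\big[k(1-K_\tau)V_\tau+\mathrm{kl}_-(V_\tau,u(wL_\tau))\big]\ge\mathbb E\,B(p(X);w,k)-3k\delta-\varepsilon\delta.$$

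*Proof.* Consider a step $t\le\tau$, at which $K_{t-1}>\delta$ and $0<w_{t-1}<\delta^{-2}$. Let the decoder give probabilities $(1\pm a_t)/2$ to the values $V_{t-1}\pm\Delta_t$, where $a_t\in[-1,1]$.

Put $f(v,x):=B(v;x,k_{t-1})$, and abbreviate $(v,x,a,\Delta)=(V_{t-1},w_{t-1},a_t,\Delta_t)$. Since $k_t\le k_{t-1}$, Lemma C.1(b) gives
$$\Phi_t\ge(k-k_{t-1})V_t+f(V_t,w_t).$$
We use convexity in $x$, followed by convexity in $v$ and the Lipschitz bound of Lemma C.1(c):
$$\begin{aligned}\tfrac12\sum_\pm f\big(v\pm\Delta,x(1\pm a)\big)&\ge\tfrac12\sum_\pm f(v\pm\Delta,x)+\tfrac{ax}2\big[\partial_xf(v+\Delta,x)-\partial_xf(v-\Delta,x)\big]\\&\ge f(v,x)-|a|\,\eta\,(1+x).\end{aligned}$$
Hence $\mathbb E[\Phi_t\mid S_t]\ge\Phi_{t-1}-2\eta\delta^{-2}|a_t|$.

The less favored token has removed fraction $2|a_t|/(1+|a_t|)$, so
$$\mathbb E[K_{t-1}-K_t\mid S_t]=K_{t-1}\frac{|a_t|}{1+|a_t|}\ge\frac{\delta|a_t|}2.$$
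Since $K_t$ decreases by at most one in total, $\mathbb E\sum_{t\le\tau}|a_t|\le2/\delta$. It follows that
$$\mathbb E\Phi_\tau\ge\mathbb E\Phi_0-4\eta\delta^{-3}=\mathbb E\Phi_0-\varepsilon\delta.$$

By Lemma C.1, the difference $B(V_\tau;w_\tau,k_\tau)-\mathrm{kl}_-(V_\tau,u(w_\tau))$ is zero if $V_\tau\in\{0,1\}$, and is always at most $kK_\tau$. If $V_\tau\notin\{0,1\}$ and $K_\tau>\delta$, then either $L_\tau\ge1/\delta$ or the walk is unabsorbed at time $n$. Each of these events has probability at most $\delta$, the first by Markov's inequality. The expected difference is therefore at most $3k\delta$. ∎

**The hidden phase.** We next let the value move while the two candidates receive identical estimates. For $0<v<1$ and $v\le s\le1$, put
$$C(v,s):=H(v)-sH(v/s).$$
Since $H$ is concave and $H(0)=0$, the function $C$ is nonincreasing in $s$. Also $C(v,1)=0$.

**Lemma C.5 (Hidden phase).** *Consider a prefix with assigned value $v\in(0,1)$, and let $s\in[v,1]$. There is a continuation of $N+1$ steps, each with at most two candidates, such that, conditionally on the prefix, the base success probability is $v$, the excess loss is at most $C(v,s)$, and the decoder fails with probability at least $1-s-\delta$.*

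*Proof.* Round $s$ up to a multiple $s_0$ of $2^{-N}$. At step $j\le N$, offer two equally likely tokens, both with estimate $(v/s_0)s_{j-1}$. They lead to
$$s_j=s_{j-1}\pm\min\{s_{j-1},1-s_{j-1}\},$$
and are assigned the value $(v/s_0)s_j$. The decoder's choice does not depend on which token has which sign. Give the minus sign to a token that it selects with probability at least $1/2$.

Since $s_j\in\{0,1,2s_{j-1},2s_{j-1}-1\}$, the number $s_j$ is a multiple of $2^{j-N}$. Thus $s_N\in\{0,1\}$. A last, exactly estimated step determines the reward, with base success probability $(v/s_0)s_N$.

The process $(s_j)$ is a martingale under $\pi$ and a supermartingale under $\mu$. So the base success probability is $v$, and the decoder succeeds with probability at most $P_\mu(s_N=1)\le s_0\le s+\delta$.

For a random variable $Q\in[0,1]$ with mean $a$, we have $\mathbb E\,\mathrm{kl}(Q,a)=H(a)-\mathbb EH(Q)$. The losses therefore telescope to $H(v)-s_0H(v/s_0)=C(v,s_0)\le C(v,s)$. ∎

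*Proof of Theorem 4.3.* Let $M^*$ be the right side of (4).

*Upper bound.* For $\lambda>0$, Theorem 4.2 with $k=\lambda w$ gives $\mathsf M\le M^*$. For $\lambda=0$, let $k\to0$ and use $B(v;w,k)\le k+B(v;w,0)$.

If $\lambda>0$, the ratio in (4) is continuous in $w$ and tends to infinity as $w\to0$. It tends to $1-p$ as $w\to\infty$, because $c(w,\lambda w)\to0$. So the infimum is attained or equals $1-p$, and the optimality claims will follow from (4).

*Lower bound.* Run the visible phase. For $w\in[0,1/\delta]$, define a number $s(w)$ at each stopped prefix as follows.

- If $0<V_\tau<1$, put $s(w):=\min\{1,V_\tau/u(wL_\tau)\}$, read as $1$ when $wL_\tau=0$.
- If $V_\tau\in\{0,1\}$, put $s(w):=V_\tau$, and set $C(V_\tau,s(w)):=0$.

In all cases,
$$wL_\tau\big(1-s(w)\big)-C\big(V_\tau,s(w)\big)=\mathrm{kl}_-\big(V_\tau,u(wL_\tau)\big).\tag{11}$$
To check this, write $v=V_\tau$, $x=wL_\tau$ and $u=u(x)$. If $v=0$, both sides equal $x$. If $v>0$ and $v\ge u$, both vanish. If $0<v<u$, then $H(u)=-u\log u+(1-u)x$ gives
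$$x\Big(1-\frac vu\Big)-H(v)+\frac vuH(u)=(1-v)x-v\log u-H(v)=\mathrm{kl}(v,u).$$

Let $e(w):=\mathbb E\,C(V_\tau,s(w))$. This is a finite sum of continuous functions, with $e(0)=0$. By (11), $0\le e(w)\le w\,\mathbb EL_\tau=w$. If $e(1/\delta)\ge\varepsilon$, choose $w$ with $e(w)=\varepsilon$. Otherwise choose $w=1/\delta$. In both cases,
$$e(w)\le\varepsilon\le w,\qquad\frac{e(w)}w\ge\frac\varepsilon w-\varepsilon\delta.\tag{12}$$

At each stopped prefix with $0<V_\tau<1$, attach the continuation of Lemma C.5 with $s=s(w)$. Pad all branches to length $T_{\max}$. The resulting instance has $\mathcal E\le e(w)$, so it belongs to $\mathcal I(\varepsilon)$. By Lemma C.5 and (11),
$$\mathrm{FR}\ge\mathbb E\big[L_\tau(1-s(w))\big]-\delta=\frac{e(w)+\mathbb E\,\mathrm{kl}_-(V_\tau,u(wL_\tau))}w-\delta.$$
Since $K_T\le K_\tau$, (1) also gives $p\,\mathrm{DR}\ge\mathbb E[(1-K_\tau)V_\tau]$. Combining these with Lemma C.4 for $k=\lambda w$, and then with (12),
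$$\begin{aligned}\mathrm{FR}+\lambda p\,\mathrm{DR}&\ge\frac{e(w)+\mathbb E\,B(p(X);w,\lambda w)}w-3\lambda\delta-\frac{\varepsilon\delta}w-\delta\\&\ge M^*-(\varepsilon+3\lambda+2)\delta.\end{aligned}$$
The decoder was arbitrary and $\delta$ can be arbitrarily small, so $\mathsf M\ge M^*$. ∎

### C.4 Proof of Theorem 4.4

The failure bound follows from Theorem 4.2 and Lemma C.1(b). If $\mathcal E=0$, then $\widehat Q=Q$ at every state reachable under $\pi$. Every state of positive value that the decoder reaches is then regular, and tokens with $Q=0$ have weight zero. By induction, $R=1$ whenever $p(X)>0$.

For the drop rate, let $c_t:=c(w_t,k_t)$. At a state where all estimates vanish, set $\ell_t:=c_{t-1}$. Let $\sigma$ be the first $t\le T$ with $\widehat Q(S_t,Y_t)<\ell_t$, or $\infty$ if there is none. Let $A:=\{\sigma\le T\}$.

By Lemma C.2(a,b) and induction, every step $t\le T$ before $\sigma$ has $K_t=1$ and $c_t=\ell_t\ge c$. In particular, the levels are defined up to $\sigma\wedge T$, and
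$$p\,\mathrm{DR}\le d_1:=P_\pi(A,\,R=1).$$

Put $m_0:=c$, and $m_t:=\min\{\widehat Q(S_t,Y_t),\ell_t\}$ for $1\le t\le\sigma\wedge T$. For these $t$ we have $m_{t-1}=c_{t-1}$. Moreover, $\mathbb E[m_t\mid S_t]\le c_{t-1}$, by Lemma C.2(c) at regular states and trivially when all estimates vanish. Optional stopping gives
$$c\ge\mathbb E\,m_{\sigma\wedge T}\ge\mathbb E\big[\widehat Q(S_\sigma,Y_\sigma)\mathbf 1_A\big]+c\,\big(1-P_\pi(A)\big).$$
We may assume $P_\pi(A)>0$. Then $\hat a:=\mathbb E[\widehat Q(S_\sigma,Y_\sigma)\mid A]\le c$.

Let $d_0:=P_\pi(A,\,R=0)\le1-p$ and $a:=\mathbb E[V_\sigma\mid A]=d_1/(d_0+d_1)$. If $a\le c$, then $(1-c)d_1\le cd_0$, and the bound follows. If $a>c$, joint convexity of $\mathrm{kl}$ and $\hat a\le c$ give
$$\mathcal E\ge P_\pi(A)\,\mathrm{kl}(a,\hat a)\ge P_\pi(A)\,\mathrm{kl}(a,c).$$
With $z:=\sqrt{ac}+\sqrt{(1-a)(1-c)}$, Jensen's inequality gives
$$\mathrm{kl}(a,c)\ge-2\log z\ge1-z^2=\big(\sqrt{a(1-c)}-\sqrt{c(1-a)}\big)^2.$$
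Hence $\sqrt{(1-c)d_1}\le\sqrt{cd_0}+\sqrt{\mathcal E}$. Squaring and using $d_0\le1-p$ completes the proof. ∎

## D Proofs for Section 5

*Proof of Corollary 5.1.* Let $w_\alpha:=\log(1+\alpha p/(1-p))$. The hypothesis says that $p(X)\ge u(w_\alpha)$.

For the upper bound, fix $0<w<w_\alpha$ and take $k=\varepsilon^2$. On $\mathcal I(\varepsilon)$, Theorem 4.4 gives $\mathrm{FR}\le(\varepsilon+\varepsilon^2)/w$. As $\varepsilon\to0$, its drop-rate bound tends to $(e^w-1)(1-p)/p<\alpha$. Thus $\limsup\mathsf F/\varepsilon\le1/w$. Let $w\uparrow w_\alpha$.

For the lower bound, fix $\Lambda>0$ and take $\lambda=\Lambda\varepsilon$. By definition, $\mathsf F(\varepsilon,\alpha)+\lambda p\alpha\ge\mathsf M(\varepsilon,\lambda)$. Since $B\ge(1-v)\beta$, Theorem 4.3 gives
$$\frac{\mathsf F(\varepsilon,\alpha)}\varepsilon+\Lambda p\alpha\ge\inf_{w>0}\Big\{\frac1w+(1-p)h_\varepsilon(w)\Big\},\qquad h_\varepsilon(w):=\frac{\beta(w,\Lambda\varepsilon w)}{\varepsilon w}.$$

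By (8), $h_\varepsilon(w)\to\Lambda(e^w-1)$ uniformly on every interval $(0,W]$. The function $\beta$ is nondecreasing in $k$, convex in $w$, and zero at $w=0$. Hence $h_\varepsilon$ is nondecreasing, and for $w\ge W$ the expression in braces is at least $(1-p)h_\varepsilon(W)$. Letting $\varepsilon\to0$ and then $W\to\infty$,
$$\liminf_{\varepsilon\to0}\frac{\mathsf F(\varepsilon,\alpha)}\varepsilon+\Lambda p\alpha\ge\min_{w>0}\Big\{\frac1w+(1-p)\Lambda(e^w-1)\Big\}.$$
Choose $\Lambda=e^{-w_\alpha}/((1-p)w_\alpha^2)$. The convex function on the right is then minimized at $w_\alpha$, where it equals $1/w_\alpha+\Lambda p\alpha$. ∎

*Proof of Corollary 5.2.* Let $G(v,c):=-(1-v)\log(1-c)-\mathrm{kl}_-(v,c)$. By (3),
$$B(v;w,k)=(1-v)w-G(v,c(w,k)).$$
By Theorem 4.3, $\mathsf M<1-p$ therefore holds exactly when $\varepsilon<\mathbb E\,G(p(X),c(w,\lambda w))$ for some $w>0$.

The function $G(v,\cdot)$ is nondecreasing, since it equals $-(1-v)\log(1-c)$ for $c\le v$ and $H(v)+v\log c$ for $c\ge v$. Finally, $c(w,\lambda w)=u(1-u)^\lambda$ with $u=u(w)$, and this attains its maximum $c_\lambda$ at $u=1/(1+\lambda)$. ∎
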